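\documentclass[12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}{Hypothesis}

\def\d{{\rm d}}
\def\e{{\rm e}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}

\title[The critical maturity in the investor problem]{The critical maturity in the investor problem for a class of HJM models with infinitely many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the consumption-investment problem with power utility when portfolios are signed measures on rolling bonds with time to maturity at most $T^*$, and the horizon is finite and longer than $T^*$. Prices follow a uniformly elliptic HJM model with fixed factor loadings, bounded Lipschitz coefficients, and a market price of risk spanned by the traded bonds with bounded leverage. The loadings span finitely or infinitely many exponentials $\e^{-\kappa_jx}$, where $\Re\kappa_j$ grows faster than $\log|\kappa_j|$. We find an explicit critical maturity $T_c$, which depends only on the exponents. The value of the market with all maturities is attained with bounded leverage if $T^*>T_c$, and is not if $T^*<T_c$. For analytic loadings and non-negative exponents, an optimal strategy exists if and only if $\sum(1+\kappa_j)^{-1}<\infty$. We estimate the necessary leverage from both sides. The infinite horizon is treated for bounded loadings and a large discount rate.
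\end{abstract}

\maketitle

\section{Introduction}

In the Merton problem an investor chooses a portfolio and a consumption rate so as to maximize expected utility up to a horizon $T$. When interest rates are random, the optimal portfolio contains a hedge against their changes. In Gaussian models this hedge is a coupon bond with payments spread over $[0,T]$, see Munk and S{\o}rensen \cite{MS}. A long-term investor cannot buy such a bond, because the market offers times to maturity only up to some $T^*<T$.

Peszat and Zawisza \cite{PZ} built this restriction into the problem. Their assets are the rolling bonds $U(t)(x)$, $x\in[0,T^*]$, of Rutkowski \cite{Ru}, with
\begin{equation}\label{E11}
\frac{\d U(t)(x)}{U(t)(x)}=\overline r(t)\d t-\langle\tilde\sigma(t)(x),\lambda_t\d t+\d W(t)\rangle .
\end{equation}
A portfolio $\psi_t$ is a signed measure on $[0,T^*]$. With the consumption rate $C$ and the capital $z^{\psi,C}$, the reward is
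\begin{equation}\label{E12}
J_T(\psi,C)=\frac1\alpha\E\Big[a\int_0^T\e^{-\gamma t}\big(C(t)z^{\psi,C}(t)\big)^\alpha\d t+b\,\e^{-\gamma T}\big(z^{\psi,C}(T)\big)^\alpha\Big].
\end{equation}
They solve the problem in models with finitely many factors, assuming that some measure on $[0,T^*]$ has the volatility prescribed by the HJB equation \cite[Hypothesis 4]{PZ}. The existence of this measure follows from a rank condition, which hides the role of $T^*$. In the Vasicek model, for instance, one bond of arbitrarily short maturity is enough. An HJM model, however, may have infinitely many factors. How long must the longest bond then be?

We answer this question for volatilities $\tilde\sigma(t)(x)=\Sigma_tn(x)$. Here $n$ is a fixed vector of loadings in a Hilbert space, $\Sigma_t$ is uniformly invertible, and $\Sigma_t$, $\lambda_t$ are bounded Lipschitz functions of the yield curve. We assume that the logarithmic investor has a portfolio of bounded leverage with volatility $\lambda_t$. The loadings are assumed to span exponentials $\e^{-\kappa_jx}$, with $\Re\kappa_j\geq0$ growing faster than $\log|\kappa_j|$. The answer is given by the number
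\begin{equation}\label{E13}
T_c=\limsup_{|\omega|\to\infty}\ \sum_j\Re\frac{2}{1+i\omega+\kappa_j}\ \in[0,+\infty].
\end{equation}
Let $T^*<T<\infty$. If $T^*>T_c$, then a strategy with bounded leverage does as well as if all maturities were traded. If $T^*<T_c$, then no strategy with bounded leverage does so, and for $b>0$ no admissible strategy does. The threshold does not depend on the preferences, the horizon, the sizes of the factors, or the nonlinear coefficients $\Sigma$ and $\lambda$. Every value in $[0,+\infty]$ occurs.

For analytic loadings the restriction on maturities does not change the value function, so these are statements about the existence of an optimal strategy. Take the simplest extension of the G2++ model, in which the short rate is driven by infinitely many Vasicek factors with distinct speeds $\kappa_j>0$. Then the problem has a solution if and only if
\[
\sum_j\frac1{\kappa_j}<\infty .
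\]
For $\kappa_j=j^2$ bonds of arbitrarily short maturities suffice. For $\kappa_j=j$ there is no optimal strategy for any $T^*<T$, however small the high-order factors are. The obstruction is also visible with finitely many factors: the leverage needed for optimality grows exponentially with the number of slow factors.

\bigskip
We now compare this with earlier work. Measure-valued portfolios were introduced by Bj\"ork et al.\ \cite{BDKR}. With infinitely many factors a bond market is usually only approximately complete, see De Donno and Pratelli \cite{DP}, Taflin \cite{Ta}, Barski et al.\ \cite{BJZ}, and, for forward curves, Alberti and Karbach \cite{AK}. The existence of unattainable claims does not decide whether the investor's own claim is attainable. Ekeland and Taflin \cite{ET} and Ringer and Tehranchi \cite{RT} construct optimal portfolios in duals of Sobolev spaces. Carmona and Tehranchi \cite{CT} locate the maturities used by a hedge. In these three papers all maturities are traded. De Vries and Toda \cite{VT} study first-order immunization of long liabilities with finitely many bonds under leverage constraints. Very large positions were found numerically by Buera and Nicolini \cite{BN} in a related problem of debt management. We know of no earlier criterion for solvability of the investor problem with infinitely many factors and $T>T^*$.

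Our proof has two parts. The first reduces the control problem, in both directions, to the extrapolation of the loadings from $[0,T^*]$ in the uniform norm. It uses the martingale method of \cite{CH,KLS} and Bismut's perturbation of the Wiener process \cite{Bi}. The main point is that state dependence of the coefficients cannot cancel the demand for long bonds.

The second part solves the extrapolation problem. For real exponents its qualitative answer is the classical M\"untz theory of Clarkson and Erd\H{o}s \cite{CE}, Schwartz \cite{Sc}, and Borwein and Erd\'elyi \cite{BE}. See \cite{LK} for complex exponents and \cite{FR} for the use of such results in control theory. The sum in \eqref{E13} is a Poisson balayage. Sums of this kind govern interpolation by functions of exponential type, see Ortega-Cerd\`a and Seip \cite{OS} and also \cite{MO}. Comparing an interval with the half-line by means of a Blaschke product is standard in the theory of exponential bases \cite{HNP}. We need uniform estimates without any separation of the exponents, and we prove them directly.

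\bigskip
Sections \ref{S2} and \ref{S3} describe the strategies and the model. The finite horizon results are stated in Section \ref{S4} and proved in Sections \ref{S5} and \ref{S6}. Section \ref{S7} contains examples, and Section \ref{S8} deals with the infinite horizon.

\section{Controlled process}\label{S2}

Let $W$ be a cylindrical Wiener process on a real separable Hilbert space $H$. Let $(\mathfrak F_t)$ be its completed natural filtration, and write $\E_t=\E(\,\cdot\,|\mathfrak F_t)$. We fix $T^*>0$, an initial capital $z_0>0$, and parameters $\alpha\in(-\infty,0)\cup(0,1)$, $\gamma\ge0$ and $a,b\geq0$ with $a+b>0$. A term of \eqref{E12} with zero weight is omitted. Until Section \ref{S8} the horizon $T$ is finite. We put
\[
p=\frac{\alpha}{1-\alpha},\qquad\text{so that}\qquad 1+p=\frac1{1-\alpha}.
\]

A pair $(\psi,C)$ is \emph{admissible} if $C\ge0$ is predictable and locally integrable on $[0,T)$, and $\psi$ is a weakly predictable process of finite signed measures on $[0,T^*]$ of total mass one such that
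\[
\int_0^T\Big(\int_0^{T^*}\|\tilde\sigma(t)(x)\|\,|\psi_t|(\d x)\Big)^2\d t<\infty\quad\text{a.s.}
\]
The volatility of the portfolio is $\theta^\psi_t=-\int\tilde\sigma(t)(x)\psi_t(\d x)$. If $B$ denotes the bank account, then by \eqref{E11} the capital is
\begin{equation}\label{E21}
\begin{aligned}
z^{\psi,C}(t)=z_0B(t)\exp\Big(&\int_0^t\langle\theta_s^\psi,\lambda_s\d s+\d W(s)\rangle\\
&-\int_0^t\big(\tfrac12\|\theta_s^\psi\|^2+C(s)\big)\d s\Big).
\end{aligned}
\end{equation}
The \emph{value} $V_T$ is the supremum of $J_T$ over admissible pairs.

The atom of $\psi_t$ at $0$ is the bank deposit. It carries no risk and is fixed by the normalization, so it suffices to specify $\psi_t$ on $(0,T^*]$. The \emph{leverage} of $\psi$ is the essential supremum of $|\psi_t|((0,T^*])$. Essential suprema of processes, and the abbreviation a.e., refer to $\d t\otimes\P$.

\section{HJM model with infinitely many factors}\label{S3}

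Let $P(t,u)$ be the price of the zero coupon bond maturing at $u$, and let $Y(t)(x)=-\log P(t,t+x)$. We consider
\[
\tilde\sigma(t)(x)=\Sigma_tn(x),\qquad\Sigma_t=\Sigma(Y(t)),\qquad\lambda_t=\lambda(Y(t)).
\]
The coefficients see the curve as an element of $L^2(m)$, where $m$ is a probability measure on $[0,T^*]$. If $m$ has finite support, they are functions of finitely many benchmark yields. The first two hypotheses give regularity and uniform ellipticity.

\begin{hypothesis}\label{A1}
We have $n\in C^1([0,\infty);H)$ and $n(0)=0$. The mappings $\Sigma\colon L^2(m)\to L(H)$ and $\lambda\colon L^2(m)\to H$ are bounded and Lipschitz.
\end{hypothesis}

\begin{hypothesis}\label{A2}
Each $\Sigma(y)$ is invertible, and $\sup_y\|\Sigma(y)^{-1}\|<\infty$.
\end{hypothesis}

The third says that the growth optimal portfolio is available. Without it the problem could be unsolvable for reasons unrelated to the horizon.

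\begin{hypothesis}\label{A3}
There is a constant $K_0$ such that for every $y$ we have $\lambda(y)=-\Sigma(y)\int n\,\d\mu_y$, where $\mu_y$ is a signed measure on $(0,T^*]$ of total variation at most $K_0$.
\end{hypothesis}

Put $n=0$ on $(-\infty,0)$, and fix an initial curve $y_0\in C^1([0,\infty))$ with $y_0(0)=0$. The HJM equation for $X(t,u)=-\log(P(t,u)/B(t))$ is
\begin{equation}\label{E31}
\begin{aligned}
X(t,u)&=y_0(u)+\int_0^t\big\langle\Sigma_sn(u-s),\d W(s)+\big(\lambda_s+\tfrac12\Sigma_sn(u-s)\big)\d s\big\rangle,\\
Y(t)(x)&=X(t,t+x)-X(t,t),\qquad B(t)=\e^{X(t,t)}.
\end{aligned}
\end{equation}
The operator $h\mapsto\langle n(\cdot-s),h\rangle$ is Hilbert--Schmidt from $H$ to the Sobolev space $H^1(0,R)$. Hence, for $t\le R-T^*$, \eqref{E31} is an It\^o equation in $H^1(0,R)$ with Lipschitz coefficients. It has a unique solution, which is a functional of $W$.

Write $n_h(x)=\langle n(x),h\rangle$. The space
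\[
\mathcal V=\{n_h\colon h\in H\}
\]
consists of the shapes that a shock to the curve can take. We describe it by exponents. Let $(\kappa_j)_{j\geq1}$ be a finite or infinite sequence with $\Re\kappa_j\geq0$. Repetitions are allowed, and $\kappa$ and $\overline\kappa$ must occur equally often. Let $\mathcal E$ be the space of complex functions $F$ such that, for some finite $N$,
\begin{equation}\label{E32}
\partial_x\prod_{j\le N}(\partial_x+\kappa_j)F=0.
\end{equation}
Let $\mathcal E_0$ consist of the real $F\in\mathcal E$ with $F(0)=0$. Thus $\mathcal E=\mathbb C+\mathcal E_0+i\mathcal E_0$.

\begin{hypothesis}\label{A4}
The spaces $\mathcal V$ and $\mathcal E_0$ have the same closure under locally uniform convergence on $[0,\infty)$. Moreover, for every $M>0$,
\begin{equation}\label{E33}
\Re\kappa_j\geq M\log|\kappa_j|\quad\text{whenever $|\kappa_j|$ is large enough.}
\end{equation}
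\end{hypothesis}

Condition \eqref{E33} is automatic for real exponents and for exponents in a sector. The sequence may have accumulation points. For $s>0$ and $\omega\in\mathbb R$ we set
\[
\tau_s(\omega)=\sum_j\Re\frac2{s+i\omega+\kappa_j}\in[0,+\infty].
\]
The \emph{critical maturity} is $T_c=\limsup_{|\omega|\to\infty}\tau_1(\omega)$.

\section{Main results on the finite horizon problem}\label{S4}

Define the deflator $D$, the process $Z$ and a measure $\varrho$ on $[0,T]$ by
\begin{gather*}
D(t)=B(t)^{-1}\exp\Big(-\int_0^t\langle\lambda_s,\d W(s)\rangle-\frac12\int_0^t\|\lambda_s\|^2\d s\Big),\qquad Z=D^{-p},\\
\varrho(\d u)=(a\e^{-\gamma u})^{1+p}\d u+(b\e^{-\gamma T})^{1+p}\delta_T(\d u).
\end{gather*}
Let
\begin{equation}\label{E41}
\overline V_T=\frac{z_0^\alpha}{\alpha}\Big(\E\int Z\,\d\varrho\Big)^{1-\alpha}.
\end{equation}
We shall see that $V_T\le\overline V_T$, and that $\overline V_T$ is the value when bonds of all maturities are traded (Remark \ref{R54}).

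\begin{theorem}\label{T41}
Assume Hypotheses \ref{A1} to \ref{A4}, and let $T>T^*$.

$(i)$ If $T^*>T_c$, then $V_T=\overline V_T$ and there is an optimal strategy with finite leverage.

$(ii)$ If $T^*<T_c$, then no strategy with finite leverage attains $\overline V_T$. If in addition $b>0$ or $\tau_1(0)=\infty$, then no admissible strategy attains $\overline V_T$.

$(iii)$ If $n$ is real analytic on $(0,\infty)$, then $V_T=\overline V_T$ whatever the value of $T_c$. In this case ``attains $\overline V_T$'' in $(ii)$ means ``is optimal''.
\end{theorem}

\begin{corollary}\label{C42}
Assume Hypotheses \ref{A1} to \ref{A4}. Let $T>T^*$, let $n$ be real analytic on $(0,\infty)$, and suppose that $\sup_j|\Im\kappa_j|/(1+\Re\kappa_j)<\infty$. Then an optimal admissible strategy exists if and only if
\[
\sum_j\frac1{1+|\kappa_j|}<\infty .
\]
\end{corollary}

The next result is quantitative. Denote by $\|F\|_{\infty,R}$ and $\|F\|_{2,R}$ the norms of $C[0,R]$ and $L^2(0,R)$. Let $L(R)\in[0,+\infty]$ be the least constant such that
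\[
\|F\|_{\infty,R}\le L(R)\|F\|_{\infty,T^*},\qquad F\in\mathcal V.
\]
Let $\mathcal L_T$ be the infimum of the leverages of strategies attaining $\overline V_T$, with $\inf\emptyset=+\infty$.

\begin{theorem}\label{T43}
$(i)$ Under Hypotheses \ref{A1} to \ref{A3},
\[
|p|\,L(T)-(1+p)K_0\ \le\ \mathcal L_T\ \le\ K\,L(T+T^*)+(1+p)K_0 .
\]
The constant $K$ depends only on $\alpha$, $T$, $T^*$, $\sup_{x\le T+T^*}\|n(x)\|$, and the bounds and Lipschitz constants of $\Sigma$ and $\lambda$.

$(ii)$ Assume Hypothesis \ref{A4} with $\kappa_j>0$ and $\sum1/\kappa_j<\infty$. Let $S$ be a sum of independent exponential random variables with rates $\kappa_j$. Then
\[
\frac{\P(S\le R)}{\P(S\le T^*)}\ \le\ L(R)\ \le\ \frac{11}{\P(S\le T^*/8)^2},\qquad R\geq T^*.
\]
\end{theorem}

\begin{remark}
Theorem \ref{T41} does not decide the case $T^*=T_c$. When $b=0$ and $\tau_1(0)<\infty$, part $(ii)$ excludes only finite leverage. Neither restriction affects Corollary \ref{C42}. Since our loadings are fixed, the class considered here does not contain all the finite-dimensional models of \cite{PZ}.
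\end{remark}

\section{Proof of Theorem \ref{T43}$(i)$}\label{S5}

In this section we assume Hypotheses \ref{A1} to \ref{A3}. The constants $K$ and $c$ may change from line to line.

\subsection{The optimal volatility}
Put $\beta(s,u)=\Sigma_sn(u-s)+\lambda_s$. Since $\log B(u)=X(u,u)$,
\begin{equation}\label{E51}
\log Z(u)=py_0(u)+p\int_0^u\langle\beta(s,u),\d W(s)\rangle+\frac p2\int_0^u\|\beta(s,u)\|^2\d s.
\end{equation}
For $t\le u$ define $Z(t,u)$ by the same formula with both integrals stopped at $t$. As $\beta$ is bounded,
\begin{equation}\label{E52}
\e^{-c(u-t)}Z(t,u)\le\big(\E_tZ(u)^q\big)^{1/q}\le\e^{c(u-t)}Z(t,u),\qquad1\le q\le4.
\end{equation}
In particular $\int Z\,\d\varrho$ is square integrable. The process
\[
Q(t)=\E_t\int_{[t,T]}Z\,\d\varrho
\]
is continuous on $[0,T]$ and positive on $[0,T)$. By martingale representation and Hypothesis \ref{A2}, there is a predictable $H$-valued process $\zeta$ such that
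\begin{equation}\label{E53}
\frac{\d Q(t)}{Q(t)}=\langle p\lambda_t+\Sigma_t\zeta_t,\d W(t)\rangle-\widehat C(t)\d t,\qquad\widehat C(t)=(a\e^{-\gamma t})^{1+p}\frac{Z(t)}{Q(t)}.
\end{equation}
We set $\widehat\theta_t=(1+p)\lambda_t+\Sigma_t\zeta_t$. The following lemma is the usual duality argument.

\begin{lemma}\label{L51}
Every admissible pair satisfies $J_T(\psi,C)\le\overline V_T$. Equality holds if and only if $\theta^\psi=\widehat\theta$ and $C=\widehat C$ a.e.
\end{lemma}

\begin{proof}
Write $z=z^{\psi,C}$. By \eqref{E21},
\begin{equation}\label{E54}
\d(Dz)=Dz\big(\langle\theta^\psi-\lambda,\d W\rangle-C\d t\big).
\end{equation}
So $Dz+\int_0^\cdot DCz\,\d t$ is a non-negative local martingale, hence a supermartingale. For $k,x\geq0$ and $v>0$ we have
\[
kx^\alpha/\alpha\le vx+p^{-1}k^{1+p}v^{-p},
\]
with equality exactly at $x=(k/v)^{1+p}$. Apply this to both terms of \eqref{E12}, with $v=(Q(0)/z_0)^{1-\alpha}D(t)$. We get $J_T\le\overline V_T$, with equality if and only if, almost surely,
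\begin{equation}\label{E55}
D(t)C(t)z(t)\d t+D(T)z(T)\delta_T(\d t)=z_0Q(0)^{-1}Z(t)\varrho(\d t).
\end{equation}
If \eqref{E55} holds, the supermartingale has constant mean, and therefore $Dz=z_0Q/Q(0)$. Comparing \eqref{E53} and \eqref{E54} gives $\theta^\psi=\widehat\theta$ and $C=\widehat C$. Conversely, these two identities give $Dz=z_0Q/Q(0)$, and hence \eqref{E55}.
\end{proof}

For $g\in H$ let $\|g\|_*\in[0,+\infty]$ be the least constant such that
\[
|\langle g,h\rangle|\le\|g\|_*\|n_h\|_{\infty,T^*},\qquad h\in H.
\]
By the Hahn--Banach and Riesz theorems, $\|g\|_*$ is the least total variation of a measure $\mu$ on $(0,T^*]$ with $\int n\,\d\mu=g$. Balls of measures are weak-$*$ compact and metrizable, and the relation $\int n\,\d\mu=g$ is closed. The Kuratowski--Ryll-Nardzewski theorem therefore gives, on each set $\{\|g\|_*\le k\}$, a Borel choice of $\mu$ with variation at most $k$. It follows from Lemma \ref{L51} that
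\begin{equation}\label{E56}
\mathcal L_T=\operatorname{ess\,sup}\|(1+p)\Sigma_t^{-1}\lambda_t+\zeta_t\|_* .
\end{equation}
Hypothesis \ref{A3} says that $\|\Sigma_t^{-1}\lambda_t\|_*\le K_0$. In particular, if any admissible pair attains $\overline V_T$, then $\|\zeta_t\|_*<\infty$ a.e.

\subsection{The hedging demand}
For $t<T$ define a random probability measure $\pi_t$ on $[0,T-t]$ by
\[
\int F\,\d\pi_t=\frac1{Q(t)}\int_{[t,T]}F(u-t)\,\E_tZ(u)\,\varrho(\d u).
\]
It describes how the present value of optimal spending is distributed over future dates. For constant coefficients $\zeta_t=p\int n\,\d\pi_t$. We show that state dependence adds only a term controlled by an $L^2$ norm. Such a term cannot cancel an atom of $\pi_t$.

\begin{proposition}\label{P52}
Almost everywhere, for all $h\in H$,
\begin{equation}\label{E57}
\Big|\langle\zeta_t,h\rangle-p\int n_h\,\d\pi_t\Big|\le K\int\e^{cx}\|n_h\|_{2,x+T^*}\,\pi_t(\d x).
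\end{equation}
Here $K$ and $c$ depend only on $p$, $\sup_{x\le T+T^*}\|n(x)\|$, and the bounds and Lipschitz constants of $\Sigma$ and $\lambda$.
\end{proposition}

\begin{proof}
Fix $h$, times $t<t+\delta<T$ and $A\in\mathfrak F_t$. Put $\chi=1_A1_{(t,t+\delta]}$. For $0\le\varepsilon\le1$ let $X^\varepsilon(s,u)$ solve \eqref{E31} with the additional term
\[
\varepsilon\int_0^s\chi(v)n_h(u-v)\d v.
\]
The superscript $\varepsilon$ marks quantities computed from $X^\varepsilon$. Let
\[
\phi^\varepsilon_s=\chi(s)\big((\Sigma_s^\varepsilon)^{\top}\big)^{-1}h,\qquad W^\varepsilon=W+\varepsilon\int_0^\cdot\phi_s^\varepsilon\,\d s.
\]
Then $X^\varepsilon$ solves the original equation driven by $W^\varepsilon$. Define $Z^\varepsilon$ by \eqref{E51} with $\beta^\varepsilon$ and $W^\varepsilon$. Fix $u\in[t,T]$.

\emph{Step 1: the change of the coefficients.} Let $\Delta(s)$ be the norm of $Y^\varepsilon(s)-Y(s)$ in $L^2(m)$. The additional term contributes to this difference the function
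\[
f(s)(x)=\varepsilon\int_0^s\chi(v)\big[n_h(s+x-v)-n_h(s-v)\big]\d v.
\]
By Minkowski's inequality,
\[
\Big(\int_t^u\|f(s)\|_{L^2(m)}^2\d s\Big)^{1/2}\le2\varepsilon\delta\,1_A\|n_h\|_{2,u-t+T^*}.
\]
The Lipschitz assumptions, the It\^o isometry and the inequality $(\int_t^s\Delta\,\d v)^2\le\int_t^s\e^{s-v}\Delta(v)^2\d v$ give
\[
\E_t\Delta(s)^2\le3\|f(s)\|_{L^2(m)}^2+K\int_t^s\e^{s-v}\E_t\Delta(v)^2\d v.
\]
By Gronwall's lemma,
\begin{equation}\label{E58}
\Big(\E_t\int_t^u\Delta(s)^2\d s\Big)^{1/2}\le K\varepsilon\delta\,1_A\e^{c(u-t)}\|n_h\|_{2,u-t+T^*}.
\end{equation}

\emph{Step 2: the change of $Z$.} We have
\[
Z^\varepsilon(u)=Z(u)\,\e^{\eta^\varepsilon}\exp\Big(\varepsilon p\int_0^u\langle\beta^\varepsilon(s,u),\phi_s^\varepsilon\rangle\d s\Big),
\]
where
\[
\eta^\varepsilon=p\int_t^u\langle\beta^\varepsilon-\beta,\d W\rangle+\frac p2\int_t^u\big(\|\beta^\varepsilon\|^2-\|\beta\|^2\big)\d s.
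\]
After a change of constants, the right-hand side of \eqref{E58} bounds $(\E_t|\eta^\varepsilon|^2)^{1/2}$. The variable $Z(u)\e^{\eta^\varepsilon}$ obeys the bounds \eqref{E52}, and $|\e^\eta-1|\le(1+\e^\eta)|\eta|$. The conditional Cauchy--Schwarz inequality and both sides of \eqref{E52} yield
\begin{gather*}
\E\,Z(u)|\e^{\eta^\varepsilon}-1|\le\varepsilon\delta\,k(t,u)\,\E[1_AZ(u)],\\
k(t,u):=K\e^{c(u-t)}\|n_h\|_{2,u-t+T^*}.
\end{gather*}

\emph{Step 3: integration by parts.} Let $\Lambda^\varepsilon$ be the Girsanov density which makes $W^\varepsilon$ a Wiener process. Uniqueness in law gives $\E\Lambda^\varepsilon Z^\varepsilon(u)=\E Z(u)$, that is,
\[
\E[(1-\Lambda^\varepsilon)Z^\varepsilon(u)]=\E[Z^\varepsilon(u)-Z(u)].
\]
As $\varepsilon\to0$ we have $Z^\varepsilon(u)\to Z(u)$ and $(1-\Lambda^\varepsilon)/\varepsilon\to\int_0^T\langle\phi^0,\d W\rangle$ in $L^2(\P)$. This follows from \eqref{E58}, the boundedness of $\phi^\varepsilon$, and the $L^4$ bounds. Divide by $\varepsilon$ and use Step 2 to obtain
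\begin{multline*}
\Big|\E\,Z(u)\Big(\int_0^T\langle\phi^0,\d W\rangle-p\int_0^u\langle\beta(s,u),\phi^0_s\rangle\d s\Big)\Big|\\
\le\delta\,k(t,u)\,\E[1_AZ(u)].
\end{multline*}
For $u<t$ the left-hand side vanishes. Now integrate with respect to $\varrho(\d u)$. By \eqref{E53}, the martingale integrand of $\int Z\,\d\varrho$ is $Q(p\lambda+\Sigma\zeta)$. The terms containing $\lambda$ cancel, and we get
\begin{multline*}
\Big|\E\,1_A\int_t^{t+\delta}Q(s)\Big(\langle\zeta_s,h\rangle-p\int n_h\,\d\pi_s\Big)\d s\Big|\\
\le\delta\int_{[t,T]}k(t,u)\,\E[1_AZ(u)]\,\varrho(\d u).
\end{multline*}
For fixed $A$ the last integral is continuous in $t<T$. Take $A\in\mathfrak F_{t_0}$, sum over a partition of $(t_0,t_1]$, and let the mesh tend to zero. This gives the integrated form of \eqref{E57}, with weight $Q$, on every predictable rectangle $(t_0,t_1]\times A$. By the monotone class theorem \eqref{E57} holds a.e.\ for the given $h$. Both sides are continuous in $h$ and $H$ is separable, so one null set serves for all $h$.
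\end{proof}

Since $T$ is finite, \eqref{E57} implies
\begin{equation}\label{E59}
|\langle\zeta_t,h\rangle|\le K\|n_h\|_{\infty,T+T^*}.
\end{equation}
Thus $\zeta$ is bounded in $H$ and $\|\zeta_t\|_*\le KL(T+T^*)$. By \eqref{E56} this proves the upper bound of Theorem \ref{T43}$(i)$.

\subsection{The lower bound}
The idea is to force a large shock of shape $n_h$ on the curve. The cost of optimal spending responds to the long end of the shock, whereas the hedge responds only to its restriction to $[0,T^*]$.

For $0\le t<t'<T$ and $h\in H$ let
\[
\phi_s=(t'-t)^{-1}1_{(t,t']}(s)(\Sigma_s^\top)^{-1}h.
\]
Let $\P^h\sim\P$ be the measure under which $W^h=W-\int_0^\cdot\phi_s\,\d s$ is a Wiener process. Let $I\subset[t',T]$ be a compact interval with $\varrho(I)>0$. We write $\operatorname{av}_s$ for the Lebesgue average over $s\in[t,t']$, and $\operatorname{av}_u$ for the $\varrho$-average over $u\in I$.

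\begin{lemma}\label{L53}
Suppose that $\|\zeta\|_*<\infty$ a.e. There is a constant $K_1$, independent of $h$, such that
\[
p\operatorname{av}_u\operatorname{av}_sn_h(u-s)\le K_1+\|n_h\|_{\infty,T^*}\operatorname{av}_s\E^h\|\zeta_s\|_* .
\]
\end{lemma}

\begin{proof}
Put $\ell=p\int_0^{t'}\langle\lambda_s,\phi_s\rangle\d s$. Let $\mathcal M$ be the stochastic exponential of $\int\langle p\lambda+\Sigma\zeta,\d W^h\rangle$ at time $t'$. By \eqref{E53} and $\widehat C\geq0$,
\[
\log Q(t')\le\log Q(0)+\ell+\operatorname{av}_s\langle\zeta_s,h\rangle+\log\mathcal M .
\]
On the other hand, Jensen's inequality and \eqref{E52} give, with $K$ independent of $h$,
\begin{align*}
\log Q(t')&\geq\log\varrho(I)+\operatorname{av}_u\log\E_{t'}Z(u)\\
&\geq-K+\ell+p\operatorname{av}_u\operatorname{av}_sn_h(u-s)+p\operatorname{av}_u\int_0^{t'}\langle\beta(s,u),\d W^h(s)\rangle .
\end{align*}
Combine the two inequalities, cancel $\ell$ and take $\E^h$. The last integral has mean zero, $\log\mathcal M\le\mathcal M$, and $\E^h\mathcal M\le1$.
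\end{proof}

Suppose that $k=\operatorname{ess\,sup}\|\zeta\|_*<\infty$. Apply the lemma to $\pm rh$, divide by $r$ and let $r\to\infty$. This gives
\[
|p|\,|\operatorname{av}_u\operatorname{av}_sn_h(u-s)|\le k\|n_h\|_{\infty,T^*}.
\]
Take $t'=t+\varepsilon$ and $I=[T-\varepsilon,T]$, and let $\varepsilon\to0$. Then $|p\,n_h(T-t)|\le k\|n_h\|_{\infty,T^*}$ for all $t\in[0,T)$ and $h\in H$. Hence $k\geq|p|L(T)$, and \eqref{E56} completes the proof of Theorem \ref{T43}$(i)$. \hfill$\square$

\begin{remark}\label{R54}
Lemma \ref{L51} does not depend on which maturities are traded. By \eqref{E59} and the selection argument above, $\widehat\theta$ is the volatility of a portfolio on $[0,T+T^*]$ with finite leverage. So $\overline V_T$ is the value of the market with all maturities.
\end{remark}

\section{Proofs of Theorems \ref{T41} and \ref{T43}$(ii)$}\label{S6}

We now assume Hypothesis \ref{A4}. It allows us to replace $\mathcal V$ by $\mathcal E_0$ in the definition of $L$. In the first two subsections $z$ is a complex variable, and a hat denotes the Laplace transform.

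\subsection{Extrapolation of sums of exponentials}

\begin{lemma}\label{L61}
$(i)$ If $\tau_1(0)=\infty$, then $T_c=\infty$, and $\mathcal V$ is dense in $\{F\in C[0,R]\colon F(0)=0\}$ for every $R$.

$(ii)$ If $\tau_1(0)<\infty$, then $\limsup_{|\omega|\to\infty}\tau_s(\omega)=T_c$ for every $s>0$, and $\limsup_{s\to\infty}\sup_\omega\tau_s(\omega)\le T_c$.
\end{lemma}

\begin{proof}
The terms of $\tau_s(\omega)$ are positive harmonic functions of $s+i\omega$ in the right half-plane. By Harnack's inequality, the series either diverges everywhere or converges locally uniformly.

$(i)$ Let a measure $\mu$ on $[0,R]$ annihilate $\mathcal E_0$. After a change of its mass at $0$ it annihilates $\mathcal E$. Then $\widehat\mu$ is bounded on $\Re z>-1$ and vanishes at the $\kappa_j$, with multiplicities. These points violate the Blaschke condition in that half-plane, so $\mu=0$.

$(ii)$ Bounded sets contain only finitely many terms of the sequence. If the sequence is infinite, \eqref{E33} then gives $\Re\kappa_j\to\infty$. Hence the ratio of the $j$th terms of $\tau_s$ and $\tau_1$ tends to $1$ as $j\to\infty$, uniformly in $\omega$. Each single term tends to $0$ as $|\omega|\to\infty$. This proves the first claim.

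For $s>1$ the function $\tau_s$ is the convolution of $\tau_1$ with a Poisson kernel, which is a probability density bounded by $1/(\pi(s-1))$. The function $\tau_1$ is continuous and is at most $T_c+\varepsilon$ outside a compact set. The second claim follows.
\end{proof}

The sharp constant comes from the next lemma. It rests on the fact that the mean of the density $|f|^2/\|f\|^2$ is bounded by the derivative of the argument of a Blaschke product.

\begin{lemma}\label{L62}
Let $s>0$ be such that $\tau:=2/s+\sup_\omega\tau_s(\omega)<T^*$. Let $F$ satisfy \eqref{E32}, and put $f(x)=\e^{-sx}F(x)$, $w_0=s$, $w_j=s+\kappa_j$, and
\[
\Theta(z)=\prod_{j=0}^N\frac{z+w_j}{\overline w_j-z}.
\]
Then, for $\Re z<0$,
\[
|\Theta(z)\widehat f(z)|\le(1-\tau/T^*)^{-1/2}(4s|\Re z|)^{-1/2}\|F\|_{\infty,T^*}.
\]
\end{lemma}

\begin{proof}
The function $\widehat f$ is a polynomial of degree at most $N$ divided by $\prod_{j=0}^N(z+w_j)$. So $\Theta\widehat f$ is rational, vanishes at infinity, and has all its poles in $\Re z>0$. Therefore
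\[
\Theta(z)\widehat f(z)=\int_{-\infty}^0\e^{-zx}g(x)\d x,\qquad\Re z\le0,
\]
for an exponentially decaying $g$. On the imaginary axis $\Theta(i\omega)=\e^{i\varphi(\omega)}$, where
\[
\varphi'(\omega)=\sum_{j=0}^N\Re\frac2{i\omega+w_j}\le\tau .
\]
Multiplication by $x$ corresponds to $i\partial_\omega$. So Plancherel's theorem gives $\|g\|_{L^2}=\|f\|_{L^2}$ and
\[
0\geq\int_{-\infty}^0x|g|^2\d x=\int_0^\infty x|f|^2\d x-\frac1{2\pi}\int\varphi'(\omega)|\widehat f(i\omega)|^2\d\omega .
\]
Hence $T^*\int_{T^*}^\infty|f|^2\d x\le\tau\|f\|_{L^2}^2$, and consequently
\[
(1-\tau/T^*)\|f\|_{L^2}^2\le\int_0^{T^*}|f|^2\d x\le\frac1{2s}\|F\|_{\infty,T^*}^2 .
\]
Finally, $|\Theta(z)\widehat f(z)|\le(2|\Re z|)^{-1/2}\|g\|_{L^2}$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{P63}
If $T^*>T_c$, then for every $\varepsilon\in(0,1)$ there is $K_\varepsilon$ such that $L(R)\le K_\varepsilon\e^{\varepsilon R}$ for all $R$.
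\end{proposition}

\begin{proof}
By Lemma \ref{L61} we can choose $s>1$ as in Lemma \ref{L62}. Choose $\eta\in(0,1)$ with $\tau':=\tau/(1-\eta)^2<T^*$. Put
\[
r(\omega)=\inf_{j\geq0}|i\omega+w_j|,\qquad q(\omega)=\max\{\eta r(\omega),s-\varepsilon\},
\]
where the infimum is over the whole sequence. Both functions are Lipschitz. Since $r\geq s$, we have $\sup q/r<1$.

If $|\kappa_j|\le|\omega|/2$, then $|i\omega+w_j|\geq|\omega|/2$. For the other $j$ we use $|i\omega+w_j|\geq\Re\kappa_j$ and \eqref{E33}. It follows that
\begin{equation}\label{E61}
r(\omega)/\log|\omega|\to\infty\qquad\text{as }|\omega|\to\infty .
\end{equation}

Let $F\in\mathcal E$. On the curve $z=i\omega-q(\omega)$ we have $|z+w_j|\geq(1-q/r)|i\omega+w_j|$, and so
\[
\log\frac1{|\Theta(z)|}=\frac12\sum_{j=0}^N\log\Big(1+\frac{4q\Re w_j}{|z+w_j|^2}\Big)\le\frac{\tau q}{(1-q/r)^2}.
\]
The right-hand side is locally bounded and equals $\tau'q$ for large $|\omega|$. By Lemma \ref{L62}, on this curve
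\[
|\widehat f(z)|\le K\e^{\tau'q(\omega)}\|F\|_{\infty,T^*},
\]
with $K$ independent of $F$ and $N$.

The rational function $\widehat f$ vanishes at infinity and has no poles between the curve and the imaginary axis. We may therefore invert the Laplace transform along the curve. For $x\geq T^*$ this gives
\[
|f(x)|\le K\|F\|_{\infty,T^*}\,\e^{-(s-\varepsilon)(x-T^*)}\int_{\mathbb R}\e^{-(T^*-\tau')q(\omega)}\d\omega .
\]
The integral is finite by \eqref{E61}. Multiplication by $\e^{sx}$ ends the proof.
\end{proof}

For the converse we allow an $L^2$ error term, as in \eqref{E57}.

\begin{proposition}\label{P64}
Suppose that for some $x_0>T^*$ and some finite $R$ and $K$,
\begin{equation}\label{E62}
|F(x_0)|\le K\big(\|F\|_{\infty,T^*}+\|F\|_{2,R}\big),\qquad F\in\mathcal V.
\end{equation}
Then $T_c\le x_0$. In particular, if $T^*<T_c$, then $L(x)=\infty$ for all $x>T^*$.
\end{proposition}

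\begin{proof}
The inequality holds on $\mathcal E_0$. By the Hahn--Banach theorem there are a measure $\mu$ on $[0,T^*]$ and $g\in L^2(0,R)$ with
\[
F(x_0)=\int F\,\d\mu+\int_0^RFg\,\d x .
\]
After adjusting $\mu(\{0\})$, this holds for all $F\in\mathcal E$. So the entire function $\Phi(z)=\e^{-x_0z}-\widehat\mu(z)-\widehat g(z)$ vanishes at the $\kappa_j$, with multiplicities.

Take $s>1$ so large that $\delta:=\|\mu\|_{\rm Var}\,\e^{-(s-1)(x_0-T^*)}<1$. The function $\Psi(z)=\e^{-x_0s}\Phi(z-s)$ is bounded on $\Re z\geq0$. By the Riemann--Lebesgue lemma,
\[
\limsup_{|\omega|\to\infty}|\Psi(i\omega)|\le1+\delta,\qquad\liminf_{|\omega|\to\infty}|\Psi(1+i\omega)|\geq(1-\delta)\e^{-x_0}.
\]
Thus $\Psi\not\equiv0$, and its zeros $w_j=s+\kappa_j$ satisfy the Blaschke condition. In particular $\tau_1(0)<\infty$. Let $\mathcal B$ be the Blaschke product with these zeros. Then $|\Psi/\mathcal B|$ is at most the Poisson integral of the boundary values of $|\Psi|$. Therefore
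\[
\limsup_{|\omega|\to\infty}\log\frac1{|\mathcal B(1+i\omega)|}\le x_0+\log\frac{1+\delta}{1-\delta}.
\]
On the other hand, at $z=1+i\omega$,
\begin{align*}
\log\frac1{|\mathcal B(z)|}&=-\frac12\sum_j\log\Big(1-\frac{4\Re w_j}{|z+\overline w_j|^2}\Big)\\
&\geq\sum_j\frac{2\Re w_j}{|z+\overline w_j|^2}\geq\frac{\tau_s(-\omega)}{(1+1/s)^2}.
\end{align*}
Apply Lemma \ref{L61}$(ii)$ and let $s\to\infty$. We obtain $T_c\le x_0$.

If $L(x)<\infty$ for some $x>T^*$, then \eqref{E62} holds for every $x_0\in(T^*,x]$. This gives $T_c\le T^*$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{T43}$(ii)$}
Let $S_N$ be the sum of the first $N$ exponential variables. The function $x\mapsto\P(S_N\le x)$ is increasing. It belongs to $\mathcal E_0$, because its Laplace transform is $z^{-1}\prod_{j\le N}\kappa_j/(z+\kappa_j)$. Hence
\begin{equation}\label{E63}
L(R)\geq\P(S_N\le R)/\P(S_N\le T^*).
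\end{equation}
The assumption $\sum1/\kappa_j<\infty$ gives $\P(S\le t)>0$ for all $t>0$. The lower bound follows by letting $N$ increase.

For the upper bound choose $s>0$ such that
\[
\frac4s+\sum_j\frac4{s+\kappa_j}=T^*,
\]
and put $\Pi=\prod_j(1+2s/\kappa_j)=1/\E\,\e^{-2sS}$. Then $\tau=T^*/2$ in Lemma \ref{L62}. For $F$ satisfying \eqref{E32}, the limit $F(\infty)$ is the residue of $\widehat f$ at $-s$. The residue of $1/\Theta$ at this point is $2s\prod_{j\le N}(1+2s/\kappa_j)$. So
\begin{equation}\label{E64}
|F(\infty)|\le\sqrt2\,\Pi\,\|F\|_{\infty,T^*}.
\end{equation}

We claim that the same bound holds for $|F(x)|$ when $x\geq T^*$ and $F$ is real. The real solutions of \eqref{E32} form a space of dimension $N+1$. By Rolle's theorem, the derivative of a non-constant solution has at most $N-1$ real zeros, and a non-zero solution has at most $N$. By \eqref{E64} and Carath\'eodory's theorem, there are distinct points $x_0,\dots,x_N\in[0,T^*]$ such that on this space
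\[
F(\infty)=\sum_kc_kF(x_k),\qquad\sum_k|c_k|\le\sqrt2\,\Pi .
\]
Let $\ell_0,\dots,\ell_N$ be the Lagrange basis for these nodes, so that $c_k=\ell_k(\infty)$. Each $\ell_k$ has $N$ zeros in $[0,T^*]$, and all zeros of $\ell_k'$ lie between them. Hence $|\ell_k|$ increases on $[T^*,\infty)$. The claim follows from $F=\sum_kF(x_k)\ell_k$. Thus $L(R)\le\sqrt2\,\Pi$.

Finally, $2s/(s+\kappa)\le\log(1+2s/\kappa)$, so $sT^*\le4+2\log\Pi$. By Chebyshev's inequality,
\[
\P(S\le T^*/8)\le\e^{sT^*/4}\,\Pi^{-1}\le\e\,\Pi^{-1/2}.
\]
Since $\sqrt2\,\e^2<11$, the proof is complete. \hfill$\square$

\subsection{Proof of Theorem \ref{T41}}\label{S63}
Part $(i)$ follows from Theorem \ref{T43}$(i)$ and Proposition \ref{P63}. The first assertion of $(ii)$ follows from Theorem \ref{T43}$(i)$ and Proposition \ref{P64}.

For the rest of $(ii)$, suppose that an admissible pair attains $\overline V_T$. Then $\|\zeta_t\|_*<\infty$ a.e.

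Let $b>0$. The measure $\pi_t$ is the sum of a non-zero atom at $T-t$ and a measure with an almost surely square integrable density. Choose $t$ with $T^*<T-t<T_c$, and a sample point, such that this description, \eqref{E57} and $\|\zeta_t\|_*<\infty$ all hold. Together they give \eqref{E62} with $x_0=T-t$ and $R=T+T^*$. This contradicts Proposition \ref{P64}.

Let $\tau_1(0)=\infty$. Write $\zeta_t=\int n\,\d\mu_t$ with $\mu_t$ a measure on $(0,T^*]$. By \eqref{E59}, $|\int F\,\d\mu_t|\le K\|F\|_{\infty,T+T^*}$ for $F\in\mathcal V$. Lemma \ref{L61}$(i)$ then gives $\|\mu_t\|_{\rm Var}\le K$. By \eqref{E56}, $\mathcal L_T<\infty$, which has already been excluded.

We turn to $(iii)$. Let $(x_i)$ be dense in $(0,T^*]$, and let $\Pi_k$ be the orthogonal projection onto the span of $n(x_1),\dots,n(x_k)$. If $h$ is orthogonal to every $n(x_i)$, then $n_h\equiv0$ by analyticity. By \eqref{E59} and Hypothesis \ref{A3}, such an $h$ is orthogonal to $\Sigma_t^{-1}\widehat\theta_t$. Therefore
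\begin{equation}\label{E65}
\theta^k:=\Sigma\,\Pi_k\Sigma^{-1}\widehat\theta\to\widehat\theta\quad\text{a.e.},\qquad\|\theta^k\|\le K\|\widehat\theta\|.
\end{equation}
The process $\theta^k$ is the volatility of a portfolio $\psi^k$ of $k$ rolling bonds and the bank account. Its weights in the bonds are linear functions of $\Sigma^{-1}\widehat\theta$, so it is admissible.

For any admissible $\psi$, formulas \eqref{E21} and \eqref{E55} give
\begin{equation}\label{E66}
J_T(\psi,\widehat C)=\frac{\overline V_T}{Q(0)}\,\E\int Z(u)\,\e^{\alpha\xi(u)}\varrho(\d u),
\end{equation}
where
\[
\xi(u)=\int_0^u\langle\theta^\psi-\widehat\theta,\lambda\d s+\d W\rangle-\frac12\int_0^u\big(\|\theta^\psi\|^2-\|\widehat\theta\|^2\big)\d s .
\]
Take $\psi=\psi^k$. Since $\widehat\theta$ is bounded, \eqref{E65} implies that $\e^{\alpha\xi(u)}\to1$ in $L^2(\P)$, uniformly in $u\le T$. Hence $J_T(\psi^k,\widehat C)\to\overline V_T$. \hfill$\square$

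\begin{proof}[Proof of Corollary \ref{C42}]
Under the sector condition, $\Re(1+\kappa_j)^{-1}$ is comparable to $(1+|\kappa_j|)^{-1}$, and
\[
\Re(1+i\omega+\kappa_j)^{-1}\le(1+\Re\kappa_j)^{-1}\le K(1+|\kappa_j|)^{-1}.
\]
If $\sum(1+|\kappa_j|)^{-1}$ converges, then $T_c=0$ by dominated convergence. Otherwise $\tau_1(0)=\infty$. In both cases Theorem \ref{T41} applies.
\end{proof}

\begin{remark}
If $T^*>T_c$, Proposition \ref{P63} shows that for each $x$ there is a deterministic measure $\mu_x$ on $(0,T^*]$ with $n(x)=\int n\,\d\mu_x$. Every long rolling bond is then replicated with constant weights, which do not depend on $\Sigma$ or $\lambda$.
\end{remark}

\section{Examples}\label{S7}

Throughout this section $T>T^*$, and $\Sigma$, $\lambda$ are any coefficients satisfying Hypotheses \ref{A1} to \ref{A3}.

\begin{example}\label{Ex71}\textbf{(Infinitely many Vasicek factors)}
Let $H=\ell^2$ and
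\[
n(x)=\Big(\sigma_j\frac{1-\e^{-\kappa_jx}}{\kappa_j}\Big)_{j\geq1},
\]
where the $\kappa_j>0$ are distinct, $\sigma_j\neq0$ and $\sum\sigma_j^2<\infty$. For constant $\Sigma$ and $\lambda$ this is the G2++ model with infinitely many factors. The function $n$ is analytic on $\Re x>0$, and $\mathcal E_0$ is a dense subspace of $\mathcal V$. By Corollary \ref{C42}, an optimal strategy exists if and only if $\sum1/\kappa_j<\infty$. For $\kappa_j=j^\beta$ this means $\beta>1$.
\end{example}

\begin{example}\textbf{(Finitely many factors)}
Keep only $N$ factors in Example \ref{Ex71}. An optimal strategy then exists. Suppose that all the $\kappa_j$ lie in $(0,\kappa]$. The probability $\P(S_N\le T)$ is the integral of $\prod\kappa_j\e^{-\kappa_jt_j}$ over the simplex $\sum t_j\le T$. Rescaling the simplex in \eqref{E63} and applying Theorem \ref{T43}$(i)$, we get
\[
\mathcal L_T\geq|p|\Big(\frac T{T^*}\Big)^N\e^{-\kappa(T-T^*)}-(1+p)K_0 .
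\]
For $T^*=20$, $T=60$ and $\kappa=0.05$ the first term is $|p|\,3^N\e^{-2}$. It does not depend on the sizes $\sigma_j$.
\end{example}

\begin{example}\textbf{(Markets without redundant portfolios)}
Suppose that $\int n\,\d\mu\neq0$ for every non-zero finite signed measure $\mu$ on any interval $(0,R]$. Then $\mathcal V$ is dense among the continuous functions vanishing at $0$. Hypothesis \ref{A4} holds with $\kappa_j=j$, and so $\overline V_T$ is never attained.

For a concrete case let $H=L^2(\nu)$, where $\nu$ is a gamma distribution with unit scale, and let $n'(x)$ be the function $\kappa\mapsto\e^{-\kappa x}$. This is the long memory model with $\langle n'(x),n'(x')\rangle=(1+x+x')^{-\beta}$, $\beta>0$. It has no redundant portfolios, by uniqueness of the Laplace transform. As $n$ is analytic, there is no optimal strategy.
\end{example}

\begin{example}\textbf{(A finite positive critical maturity)}
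Fix $\ell>0$ and let $\kappa_{\pm j}=\sqrt j\pm2\pi ij/\ell$ for $j\geq1$. Let the coordinates of $n'(x)$ be the real and imaginary parts of $\e^{-j^2}\e^{-\kappa_jx}$. Then $n$ is entire and Hypothesis \ref{A4} holds.

Write $\omega=2\pi k/\ell$ with real $k\to\infty$. The terms of $\tau_1(\omega)$ given by $\kappa_{-j}$ with $|j-k|\le k^{7/8}$ form, up to a factor $1+o(1)$, a Riemann sum for
\[
\frac\ell{2\pi}\int_{\mathbb R}\frac{2\,\d t}{1+t^2}=\ell .
\]
The remaining terms add up to $O(k^{-3/8})$. Thus $T_c=\ell$. For $b>0$ the problem has a solution if $T^*>\ell$, and has none if $T^*<\ell$.
\end{example}

\begin{example}\textbf{(The growth condition is needed)}
Fix $M>0$, let $\kappa_{\pm j}=M\log j\pm ij^{3/2}$, and define $n$ from these exponents as in the previous example. Here $\Re\kappa_j\to\infty$, and the gaps between the imaginary parts are of order $\sqrt j$, so $T_c=0$.

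Let $T^*<x<1/(4M)$ and $F(u)=\sum_{N<j\le2N}\e^{\kappa_j(x-u)}$. Then $F(x)=N$. Van der Corput's second derivative test and partial summation give $\|F\|_{\infty,T^*}=O(N^{Mx+3/4})=o(N)$. Considering $\Re(F-F(0))$, we get $L(x)=\infty$. Hence $\mathcal L_T=\infty$ whenever $T^*<1/(4M)$. So Theorem \ref{T41}$(i)$ becomes false if \eqref{E33} is required for only one value of $M$, however large. Related questions for purely imaginary exponents are studied by Meyer \cite{Me}.
\end{example}

\section{Infinite horizon problem}\label{S8}

Let $T=\infty$, $a=1$ and $b=0$. The admissibility conditions are now imposed on every finite interval. We define $\overline V_\infty$ by \eqref{E41} with $\varrho(\d u)=\e^{-(1+p)\gamma u}\d u$.

\begin{theorem}\label{T81}
Assume Hypotheses \ref{A1} to \ref{A4}. Suppose that $n$ is bounded and that $y_0$ has at most linear growth. There is $\gamma_0$ such that for $\gamma>\gamma_0$ the number $\overline V_\infty$ is finite, $V_\infty\le\overline V_\infty$, and the following hold.

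$(i)$ If $T^*>T_c$, then an admissible strategy attains $\overline V_\infty$.

$(ii)$ Any strategy attaining $\overline V_\infty$ has leverage at least
\[
|p|\sup_RL(R)-(1+p)K_0 .
\]
This bound is infinite if $T^*<T_c$.

$(iii)$ Suppose that $\tau_1(0)=\infty$, that $\inf_j\Re\kappa_j>0$, and that each element of $\mathcal E_0$ is a uniform limit on $[0,\infty)$ of elements of $\mathcal V$. Then no admissible strategy attains $\overline V_\infty$.

$(iv)$ If $n$ is real analytic on $(0,\infty)$, then $V_\infty=\overline V_\infty$.

In particular, in Example \ref{Ex71} with $\inf_j\kappa_j>0$ and $\gamma>\gamma_0$, an optimal strategy exists if and only if $\sum1/\kappa_j<\infty$.
\end{theorem}

\begin{proof}
Since $n$ is bounded, the constants in \eqref{E52} and \eqref{E57} do not depend on the horizon or on $\gamma$. Let $c_1=c+1$, with $c$ from \eqref{E57}. The $L^2(\P)$ norm of $Z(u)$ grows at most exponentially, so for large $\gamma$,
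\begin{equation}\label{E81}
\int_0^\infty\e^{c_1u}\big(\E Z(u)^2\big)^{1/2}\varrho(\d u)<\infty .
\end{equation}
Lemmas \ref{L51} and \ref{L53}, Proposition \ref{P52} and formula \eqref{E66} then hold for $T=\infty$. The proofs are the same, with the terminal terms omitted. By \eqref{E81}, the process
\[
\Gamma(t)=\int\e^{c_1x}\pi_t(\d x)=\frac{\e^{-c_1t}}{Q(t)}\,\E_t\int_t^\infty\e^{c_1u}Z(u)\varrho(\d u)
\]
is finite and continuous. In place of \eqref{E59}, inequality \eqref{E57} gives
\begin{equation}\label{E82}
|\langle\zeta_t,h\rangle|\le K\,\Gamma(t)\sup_{x\geq0}\e^{-x/2}|n_h(x)|.
\end{equation}

$(i)$ Proposition \ref{P63} with $\varepsilon=1/2$ yields $\|\zeta_t\|_*\le K\Gamma(t)$. Measurable selection gives a portfolio with volatility $\widehat\theta$ whose variation is locally bounded along each path. It is admissible, and Lemma \ref{L51} applies.

$(ii)$ Argue as after Lemma \ref{L53}, with $t=0$, $t'=\varepsilon$ and $I=[x,x+\varepsilon]$, where $x>0$ is arbitrary. Then use Proposition \ref{P64}.

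$(iii)$ Let $\mathcal C$ be the space of continuous functions on $[0,\infty]$ vanishing at $0$. The $\kappa_j$ violate the Blaschke condition in $\Re z>0$, and the Laplace transform of a finite measure is bounded there. As in Lemma \ref{L61}$(i)$, $\mathcal E_0$ is dense in $\mathcal C$. So $\mathcal C$ lies in the uniform closure of $\mathcal V$.

Suppose that $\overline V_\infty$ is attained. Then a.e.\ $\zeta_t=\int n\,\d\mu_t$ for a measure $\mu_t$ on $(0,T^*]$. By \eqref{E82} and density, $\|\zeta_t\|_*\le\|\mu_t\|_{\rm Var}\le K\Gamma(t)$.

We shall apply Lemma \ref{L53} with $t=0$, $t'=1$ and $I=[T^*+2,T^*+3]$. First we show that, for large $\gamma$ and every $r>0$,
\begin{equation}\label{E83}
\sup\big\{\E^h\Gamma(s)\colon s\le1,\ \sup\nolimits_x|n_h(x)|\le r\big\}<\infty .
\end{equation}
For $u\geq s$ put $M(u)=\exp(p\int_0^s\langle\beta(v,u),\d W^h(v)\rangle)$. Both $M(u)$ and $1/M(u)$ are bounded in $L^2(\P^h)$, uniformly in $s\le1$, $u$ and $h$. By \eqref{E51} and \eqref{E52},
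\[
\Big|\log\E_sZ(u)-\log M(u)-p\int_0^s\langle\lambda_v,\phi_v\rangle\d v\Big|\le|p|r+c_2(1+u),
\]
where $c_2$ does not depend on $h$, $r$ or $\gamma$. The integral does not depend on $u$, so it cancels in the ratio defining $\Gamma(s)$. Restrict the integral defining $Q(s)$ to $[1,2]$ and use Jensen's inequality. This gives
\[
\Gamma(s)\le K_{r,\gamma}\int_s^\infty\e^{(c_1+c_2)u}M(u)\varrho(\d u)\int_1^2\frac{\d u}{M(u)} .
\]
If $(1+p)\gamma>c_1+c_2$, then \eqref{E83} follows from the Cauchy--Schwarz inequality.

Choose $F\in\mathcal C$ with $F=0$ on $[0,T^*]$ and $pF=K_1+1$ on $[T^*+1,\infty]$. Choose $h_k$ with $n_{h_k}\to F$ uniformly. Then $\|n_{h_k}\|_{\infty,T^*}\to0$. Lemma \ref{L53} and \eqref{E83} give $K_1+1\le K_1$ in the limit, which is a contradiction.

$(iv)$ By \eqref{E82}, the approximation \eqref{E65} remains valid. The process $\widehat\theta$ is now only locally square integrable, so we let $k$ change with time. Put $e_k=(1+\|\widehat\theta\|)\|\theta^k-\widehat\theta\|$. By dominated convergence, $\int_0^te_k\,\d s\to0$ a.s.\ for each $t$. Given $\varepsilon>0$, choose $k_i$ such that
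\[
\P\Big(\int_0^ie_{k_i}\d s\geq\varepsilon2^{-i}\Big)\le2^{-i},\qquad i\geq1.
\]
Let $t_0=0$, and let $t_i$ be the first time $t$ at which $\int_{t_{i-1}}^te_{k_i}\d s=\varepsilon2^{-i}$, or $\infty$ if there is none. By the Borel--Cantelli lemma, $t_i\to\infty$ a.s. Hence the portfolio $\psi$ equal to $\psi^{k_i}$ on $(t_{i-1},t_i]$ is admissible.

For this portfolio, both the quadratic variation of $\xi$ and the total variation of its drift on $[0,\infty)$ are at most $K\varepsilon$. So $\e^{\alpha\xi(u)}\to1$ in $L^2(\P)$ as $\varepsilon\to0$, uniformly in $u$. By \eqref{E66} and \eqref{E81}, $J_\infty(\psi,\widehat C)\to\overline V_\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} R. Alberti and S. Karbach, \emph{Hedging maturity-specific risk in forward curve derivatives under stochastic volatility}, arXiv:2606.28891.

\bibitem{BJZ} M. Barski, J. Jakubowski and J. Zabczyk, \emph{On incompleteness of bond markets with infinite number of random factors}, Math. Finance 21 (2011), 541--556.

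\bibitem{Bi} J.-M. Bismut, \emph{Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions}, Z. Wahrsch. Verw. Gebiete 56 (1981), 469--505.

\bibitem{BDKR} T. Bj\"ork, G. Di Masi, Yu. Kabanov and W. Runggaldier, \emph{Towards a general theory of bond markets}, Finance Stoch. 1 (1997), 141--174.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Generalizations of M\"untz's theorem via a Remez-type inequality for M\"untz spaces}, J. Amer. Math. Soc. 10 (1997), 327--349.

\bibitem{BN} F. Buera and J. P. Nicolini, \emph{Optimal maturity of government debt without state contingent bonds}, J. Monetary Econ. 51 (2004), 531--554.

\bibitem{CT} R. Carmona and M. Tehranchi, \emph{A characterization of hedging portfolios for interest rate contingent claims}, Ann. Appl. Probab. 14 (2004), 1267--1294.

\bibitem{CE} J. A. Clarkson and P. Erd\H{o}s, \emph{Approximation by polynomials}, Duke Math. J. 10 (1943), 5--11.

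\bibitem{CH} J. C. Cox and C.-F. Huang, \emph{Optimal consumption and portfolio policies when asset prices follow a diffusion process}, J. Econom. Theory 49 (1989), 33--83.

\bibitem{DP} M. De Donno and M. Pratelli, \emph{On the use of measure-valued strategies in bond markets}, Finance Stoch. 8 (2004), 87--109.

\bibitem{VT} T. de Vries and A. A. Toda, \emph{Robust asset-liability management}, arXiv:2310.00553.

\bibitem{ET} I. Ekeland and E. Taflin, \emph{A theory of bond portfolios}, Ann. Appl. Probab. 15 (2005), 1260--1305.

\bibitem{FR} H. O. Fattorini and D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Rational Mech. Anal. 43 (1971), 272--292.

\bibitem{HNP} S. V. Hru\v{s}\v{c}\"ev, N. K. Nikol'skii and B. S. Pavlov, \emph{Unconditional bases of exponentials and of reproducing kernels}, Lecture Notes in Math. 864, Springer, 1981, 214--335.

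\bibitem{KLS} I. Karatzas, J. P. Lehoczky and S. E. Shreve, \emph{Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon}, SIAM J. Control Optim. 25 (1987), 1557--1586.

\bibitem{LK} W. A. J. Luxemburg and J. Korevaar, \emph{Entire functions and M\"untz--Sz\'asz type approximation}, Trans. Amer. Math. Soc. 157 (1971), 23--37.

\bibitem{MO} X. Massaneda and J. Ortega-Cerd\`a, \emph{Interpolation sequences for the Bernstein algebra}, arXiv:0808.1189.

\bibitem{Me} Y. Meyer, \emph{Trigonometric series with a given spectrum}, Tunisian J. Math. 2 (2020), 881--906.

\bibitem{MS} C. Munk and C. S{\o}rensen, \emph{Optimal consumption and investment strategies with stochastic interest rates}, J. Banking Finance 28 (2004), 1987--2013.

\bibitem{OS} J. Ortega-Cerd\`a and K. Seip, \emph{Multipliers for entire functions and an interpolation problem of Beurling}, J. Funct. Anal. 162 (1999), 400--415.

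\bibitem{PZ} S. Peszat and D. Zawisza, \emph{The investor problem based on the HJM model}, arXiv preprint, October 2020; version of December 2021.

\bibitem{RT} N. Ringer and M. Tehranchi, \emph{Optimal portfolio choice in the bond market}, Finance Stoch. 10 (2006), 553--573.

\bibitem{Ru} M. Rutkowski, \emph{Self-financing trading strategies for sliding, rolling-horizon, and consol bonds}, Math. Finance 9 (1999), 361--385.

\bibitem{Sc} L. Schwartz, \emph{\'Etude des sommes d'exponentielles}, 2nd ed., Hermann, Paris, 1959.

\bibitem{Ta} E. Taflin, \emph{Bond market completeness and attainable contingent claims}, Finance Stoch. 9 (2005), 429--452.

\end{thebibliography}

\end{document}
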